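# Constrained Pure Exploration with a Fixed Budget and Uncertain Exchange Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget identification of the best of $K$ arms subject to $m$ constraints on other attributes. The correct answer does not depend on the units of the attributes. However, the Constrained-SR algorithm of Faizal and Nair weighs objective gaps against constraint gaps using the ratio of their noise scales. We call such ratios *exchange rates*, and we determine how accurately they must be known. If each is known to within a factor $R$, the optimal worst-case loss in error exponent is of order
$$N\log(1+K/N),\qquad N=\bigl(1+\Theta(\log R)/m\bigr)^m ,$$
with universal constants. More generally, for fixed $m$, a Kraft-type inequality characterizes up to constants every attainable trade-off between performance at different exchange rates. The lower bounds apply to all algorithms, and hold for bounded means, Gaussian means and quantiles. A new algorithm matches them. With one constraint its loss grows like $\log R$, whereas that of a miscalibrated Constrained-SR grows like $R^2$.

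## 1 Introduction

In a constrained pure exploration bandit problem, each arm has several attributes, such as expected cost and risk. The learner has $T$ samples with which to find the arm that minimizes one attribute among the arms whose other attributes are acceptable. Faizal and Nair (2022) advocate this formulation because it spares the user from saying how much cost is worth one unit of risk.

A conversion between attributes nevertheless returns in their algorithm. To choose between rejecting an arm that looks too costly and one that looks too risky, Constrained-SR divides each gap by the noise scale of its attribute. It therefore needs the ratio of the two scales. This need does not arise with a single attribute, where Successive Rejects only ranks estimates. The ratio can also be hard to supply, since the scales are constants in concentration inequalities for unknown distributions.

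The ratio matters. We exhibit instances on which Constrained-SR, given the right ratio, beats its published error exponent by a factor of order $K$. Every consistent algorithm that is not given the ratio is slower than Constrained-SR by a factor of order $K/\log K$ on one of them.

Our main contribution is to determine what *partial* knowledge of the ratios is worth. We measure performance against a hardness index $H$ that refines the one of Faizal and Nair. Divide the possible exchange rates into cells $z$ of constant multiplicative width, and ask for error exponent at least $1/(\psi_zH)$ whenever the true rates lie in cell $z$. Up to constant factors in $\psi$, we prove that this is possible if and only if
$$\sum_z \frac{\log_2^+(K/\psi_z)}{\psi_z}\le 1 .$$
The formula in the abstract follows from the same arguments. Thus the familiar $\log K$ cost of unknown gaps and the cost of unknown rates multiply, and each additional constraint contributes another factor of $\log R$. Once there are about $\log R$ constraints, the loss is polynomial in $R$ until it saturates at order $K$.

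Section 2 gives the formulation, Section 3 the lower bound, and Section 4 the matching algorithm and its consequences. Section 5 treats the two algorithms of Faizal and Nair, and Section 6 concludes. The appendices contain all proofs.

**Related literature:** For one attribute, Successive Rejects (Audibert, Bubeck, and Munos 2010) and Sequential Halving (Karnin, Koren, and Somekh 2013) lose a factor of order $\log K$. Carpentier and Locatelli (2016) show that this is necessary; see also Goldberger (2026). Our performance criterion follows Komiyama, Tsuchiya, and Honda (2022) and Degenne (2023). The latter also exhibits a loss of $K$ in a one-attribute positivity test. Our lower bound uses the Carpentier–Locatelli ladder of gaps as a building block, and sums over alternatives as Degenne does.

For constrained problems with a fixed budget, Faizal and Nair (2022) prove a two-armed lower bound and conjecture a $K$-armed one. Mukherjee and Moharir (2026) prove a lower bound with a $\log K$ factor for grouped bandits, using one sub-Gaussian parameter for all attributes. Bian and Tan (2025) treat linear models. Li et al. (2026) use an elimination rule that ranks feasible-looking arms first. Kone, Kaufmann, and Richert (2024) study the related Pareto set problem.

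Unknown variances of a single attribute are studied by Jourdan, Degenne, and Kaufmann (2023) at fixed confidence, and by Balagopalan et al. (2026) at fixed budget. We know of no published bound on the cost of uncertainty about the relative scales of several attributes.

## 2 Problem formulation

There are $K\ge2$ arms and $d=m+1\ge2$ attributes. Arm $i$ has distribution $\nu(i)$ and attribute vector $\mu(i)\in\mathbb R^d$. We call $\mu=(\mu(1),\dots,\mu(K))$ the *table* of the instance $\nu$. Arm $i$ is feasible if $\mu_j(i)\le\tau_j$ for $j=2,\dots,d$.

Order the arms as follows. Feasible arms come first, by increasing $\mu_1$. Infeasible arms follow, by increasing $\mu_2$. Ties are broken by label. The *answer* of a table is $(J,F)$, where $J$ is the first arm and $F$ says whether it is feasible. For $m=1$ this is the problem of Faizal and Nair. For $m>1$ the order among infeasible arms is a convention, on which our main lower bound does not rely. We repeatedly use *monotonicity*: decreasing the coordinates of an arm never moves it later in the order, and increasing them never moves it earlier.

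Each attribute has a fixed estimator $\hat\mu_{j,n}$ based on $n$ samples. A *scale vector* $\sigma\in(0,\infty)^d$ is *valid* for $\nu$ if
$$\mathbb P\bigl(|\hat\mu_{j,n}(i)-\mu_j(i)|\ge x\sigma_j\bigr)\le 2e^{-nx^2}\quad\text{for all }i,j,n\text{ and }x>0. \tag{1}$$
This is the assumption of Faizal and Nair, with their $a_j=\sigma_j^{-2}$. The *exchange rates* are the ratios $\sigma_j/\sigma_1$, $j\ge2$.

A *model* is a set of pairs $(\nu,\sigma)$ with $\sigma$ valid for $\nu$. Our upper bounds hold in every model. Our main lower bounds hold in each of the following three.

- **(B)** Arms are bounded random vectors. The attributes are the coordinate means, estimated by sample means. All valid $\sigma$ are allowed.
- **(G)** Arms are Gaussian with common covariance $\frac12\operatorname{diag}(\sigma)\,\Gamma\operatorname{diag}(\sigma)$, with attributes and estimators as in (B). Here $\Gamma$ is a fixed, known correlation matrix with $\mathbf 1^\top\Gamma^{-1}\mathbf 1\le2$. This covers $\Gamma=I$ for $m=1$, and pairwise correlation $1/2$ for every $m$.
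- **(Q)** The attributes are the coordinate $\alpha$-quantiles for a fixed $\alpha\in(0,1/4]$, estimated by empirical quantiles. All valid $\sigma$ are allowed.

An algorithm pulls at most $T$ arms adaptively and returns an answer. It knows $K$, $T$, $\tau$ and the model, and may be randomized. It is not told $\sigma$. Write $e_T(\nu)$ for its error probability, and
$$E(\nu)=\liminf_{T\to\infty}-\tfrac1T\ln e_T(\nu)$$
for its error exponent. We put $\log_2^+x=\max\{0,\log_2x\}$ and $h(n)=\sum_{k=1}^n1/k$.

## 3 Lower bound

We first define the gaps. Let $\|\mu'-\mu\|_\sigma=\max_{i,j}|\mu'_j(i)-\mu_j(i)|/\sigma_j$. The gap of arm $i$ is the smallest perturbation that produces a wrong answer naming $i$:
$$s_i=\inf\{\|\mu'-\mu\|_\sigma:\ J(\mu')=i,\ (J,F)(\mu')\ne(J,F)(\mu)\}.$$
Huang et al. (2018) use a similar perturbation radius in combinatorial pure exploration. Sort the gaps as $s_{(1)}\le\dots\le s_{(K)}$ and put
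$$H(\nu,\sigma)=\max_k\ k/s_{(k)}^2 .$$
We consider only instances with $H<\infty$. Equivalently, $H$ is the least constant such that
$$\#\{i:s_i\le\varepsilon\}\le H\varepsilon^2\quad\text{for all }\varepsilon>0. \tag{2}$$
Note that $H\le\sum_is_i^{-2}$, that $H$ is nondecreasing in $\sigma$, and that $H(\nu,\lambda\sigma)=\lambda^2H(\nu,\sigma)$.

For comparison, we recall the gaps of Faizal and Nair, where $m=1$ and arm 1 is optimal. Let
$$\delta(1,i)=\begin{cases}\max\Bigl\{\frac{\mu_1(i)-\mu_1(1)}{\sigma_1},\frac{\mu_2(i)-\tau_2}{\sigma_2}\Bigr\}&\text{if arm 1 is feasible,}\\[4pt] \frac{\mu_2(i)-\mu_2(1)}{\sigma_2}&\text{otherwise,}\end{cases}$$
and $\Delta(1,i)=\min\{|\tau_2-\mu_2(1)|/\sigma_2,\ \delta(1,i)\}$. With arms $2,\dots,K$ labelled by increasing $\Delta$, their hardness indices are $H_1=\sum_{i\ge2}\Delta(1,i)^{-2}$ and $H_2=\max_{i\ge2}i\,\Delta(1,i)^{-2}$.

The next result explains our choice of $1/H$ as the benchmark. Up to constants, it is at least as demanding as $1/H_2$, and it cannot be improved uniformly near any Gaussian instance.

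**Proposition 1.**

*(a) If $m=1$, then $H\le4H_2$.*

*(b) Let $(\nu,\sigma)$ be in (G), and let $k$ attain the maximum defining $H=H(\nu,\sigma)$. For every $T$ and every algorithm, even one told $\sigma$, there is $(\nu',\sigma)$ in (G) with*
$$\|\mu'-\mu\|_\sigma\le9s_{(k)},\qquad H(\nu',\sigma)\le101H,\qquad e_T(\nu')\ge\tfrac14e^{-1152\,T/H}.$$

An algorithm has *loss at most $\psi$* on a set $S$ of scale vectors if
$$E(\nu)\ge\frac1{\psi\,H(\nu,\sigma)}\quad\text{for every pair }(\nu,\sigma)\text{ in the model with }\sigma\in S.$$
Call a countable family of weights $\psi_t\in(0,\infty]$ *affordable* if
$$\sum_t\frac{\log_2^+(K/\psi_t)}{\psi_t}\le1, \tag{3}$$
where infinite weights contribute zero. Finally, let $b=8^d$ and partition the scale vectors into the cells
$$Q_z=\{\sigma:\ b^{z_j-1}<\sigma_{j+1}/\sigma_1\le b^{z_j}\text{ for }j=1,\dots,m\},\qquad z\in\mathbb Z^m.$$

**Theorem 2.** *In each of the models (B), (G) and (Q), if an algorithm has loss at most $\psi_z$ on $Q_z$ for every $z$, then the family $(3000\,d\,\psi_z)_z$ is affordable.*

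The proof, in Appendix B, uses one base instance with a safely feasible arm and many ladders of infeasible, suboptimal arms. Each ladder points along one candidate scale vector. If that candidate is the true scale, the other ladders add little to the hardness. The algorithm must then give the $k$-th arm of ladder $z$ a share of order $1/(k\psi_z)$ of its budget. All these demands fall on the same base instance, so they add up.

*Remark:* In (G), the hard instances have a high signal-to-noise ratio, so that misjudging the covariance is no less likely than the errors the algorithm must avoid. We claim nothing about Gaussian instances with only small gaps. High signal-to-noise ratio is not needed in general: in (Q), every gap of every hard instance tends to zero with $\alpha$.

## 4 The Hedged-Halving algorithm

**Algorithm description:** The input is a list of candidate scale vectors $\sigma^t$ with affordable weights $\psi_t$. Each candidate keeps its own shortlist, which shrinks geometrically as in Sequential Halving. A larger weight means a shorter list.

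Given a shortlist $A$ and estimates $\hat\mu$, candidate $t$ assigns a *score* to each arm $i\in A$. This is the infimum of the $\varepsilon\ge0$ for which $i$ is first in $A$ when it is placed at $\hat\mu(i)-\varepsilon\sigma^t$ and every other arm $l$ is placed at $\hat\mu(l)+\varepsilon\sigma^t$.

**Algorithm 1 (Hedged-Halving).** Put $n_r=2^r\lfloor T/(2K)\rfloor$ and $q_{t,r}=\lfloor K/(2^r\psi_t)\rfloor$.

1. In phase $0$, pull every arm $n_0$ times and estimate its attributes. Set $A_{t,0}=[K]$ for all $t$.
2. In phase $r=1,2,\dots$, let $A_{t,r}$ consist of the $q_{t,r}$ arms of $A_{t,r-1}$ with the smallest scores, computed from the estimates of phase $r-1$. Pull every arm of $\bigcup_tA_{t,r}$ another $n_r$ times, and estimate its attributes from these fresh samples.
3. When all shortlists are empty, form the table of the most recent estimates of all $K$ arms, and return its answer.

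The algorithm never decides which candidate is right, and multiplying a candidate by a scalar does not change its behaviour.

**Performance evaluation:** Say that $\sigma^t$ is *within a factor $D$* of $\sigma$ if $\sigma\le\lambda\sigma^t\le D\sigma$ coordinatewise for some $\lambda>0$.

**Theorem 3.** *Let $T\ge2K$. Hedged-Halving uses at most $T$ pulls. If $\sigma$ is valid for $\nu$ and $\sigma^t$ is within a factor $D$ of $\sigma$, then*
$$e_T(\nu)\le4dK\exp\left(-\frac{T}{784\,\min\{D^2\psi_t,K\}\,H(\nu,\sigma)}\right).$$

Take the candidates $(1,b^{z_1},\dots,b^{z_m})$ for $z\in\mathbb Z^m$. For every affordable family $(\psi_z)$, the loss on $Q_z$ is then at most $784b^2\psi_z$. Together with Theorem 2, this shows that **(3) characterizes the attainable losses**, up to factors depending only on $m$.

When every rate is known to within a factor $R\ge1$, we can also track the dependence on $m$. Let
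$$S_R=\{\sigma:1\le\sigma_j/\sigma_1\le R\text{ for all }j\ge2\},$$
and let $P(K,m,R)$ be the infimum of the losses on $S_R$ over all algorithms. Put
$$\Phi(N)=N\log_2(1+K/N).$$
This function is increasing, with $\Phi(1)=\log_2(1+K)$, $\Phi(K)=K$ and $\Phi\le K/\ln2$.

**Theorem 4.** *Let $L=\log_2R$. In each of the models (B), (G) and (Q), for all $K\ge2$, $m\ge1$ and $R\ge1$,*
$$\frac1{18000}\,\Phi\Bigl(\bigl(1+\tfrac{L}{70m}\bigr)^m\Bigr)\ \le\ P(K,m,R)\ \le\ 1568\,\Phi\Bigl(\bigl(1+\tfrac{32L}{m}\bigr)^m\Bigr).$$
*The upper bound holds in every model.*

We note three consequences.

- For fixed $m$ and $(1+L)^m\le\sqrt K$, the optimal loss is of order $(1+\log R)^m\log K$.
- For $m\ge\log_2R$, the loss is at least of order $\min\{K,R^{1/70}\}$. With many constraints, a polylogarithmic dependence on $R$ is impossible.
- As $R\to\infty$, the loss becomes of order $K$. Uniform sampling, which is Algorithm 1 with all weights equal to $K$, already achieves this.

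The characterization also gives the cost of not knowing $R$.

**Corollary 5.** *Let $m=1$, in any of the three models. The infimum of the $A$ for which a single algorithm has loss at most $A\cdot P(K,1,R)$ on $S_R$ for every $R\ge1$ is $\Theta(\log K)$.*

## 5 Constrained-SR and Infeasible First

Let $m=1$. Both algorithms of Faizal and Nair run in $K-1$ phases. By the end of phase $k$, each surviving arm has
$$n_k=\left\lceil\frac{T-K}{\overline{\log}(K)\,(K+1-k)}\right\rceil$$
samples, where $\overline{\log}(K)=h(K)-\frac12$. One arm is then rejected.

Infeasible First rejects the last survivor in the empirical order, and uses no scale information. Constrained-SR finds the empirically first survivor $\hat J$. Among the other survivors that maximize the empirical gap $\hat\Delta(\hat J,\cdot)$, it rejects the last in the empirical order. We let both algorithms report the final survivor and its empirical feasibility. The published guarantee for Constrained-SR is an exponent of order $1/(H_2\overline{\log}(K))$.

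**Proposition 6.** *Let $K\ge3$.*

*(a) Infeasible First has $E(\nu)\ge1/(4H_2\overline{\log}(K))$ for every valid $\sigma$.*

*(b) There are $K-1$ Gaussian instances with diagonal covariances and a common value of $H_1$ with the following properties. Constrained-SR, given the true scales, has*
$$E\ge\frac{K-1}{8H_1\overline{\log}(K)}$$
*on all of them. Every algorithm that is not told the scales, and whose error probability tends to zero on Gaussian instances with $H<\infty$, has $E\le9/H_1$ on one of them.*

*(c) For every $R\ge2$ there is a pair $(\nu,\sigma)$ in (B) on which Constrained-SR, run with an exchange rate that is wrong by a factor $R$, has*
$$E(\nu)\le\frac{117}{\min\{R^2,K\}\,\overline{\log}(K)\,H(\nu,\sigma)}.$$

By (a), the published guarantee is already met by the naive baseline and needs no exchange rate. By (b), the rate is what allows Constrained-SR to go beyond that guarantee on these instances. In passing, (b) shows that the conjectured bound $E=O(1/H_1)$ fails for algorithms that know the scales and are consistent whenever the gaps are nonzero. By (c), the loss of a miscalibrated Constrained-SR grows like $R^2$, where Theorem 4 shows that $\log R$ is optimal.

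## 6 Concluding Remarks

Constraints remove exchange rates from the statement of a multi-attribute problem, but efficient exploration still depends on them. Inequality (3) describes that dependence up to constants. Two questions remain. One is the exact power of $R$ in Theorem 4 when $m$ is proportional to $\log R$. The other is how the loss in the Gaussian model varies with the signal-to-noise ratio, since the covariance becomes easier to learn, relative to the answer, as the gaps shrink.

## Appendix A: Proof of Proposition 1

We use the standard change-of-measure inequality (Garivier, Ménard, and Stoltz 2019). If $T_i$ counts the pulls of arm $i$, then for any instances $\nu^0,\nu'$ and any event $\mathcal E$ determined by the run,
$$\sum_i\mathbb E_{\nu^0}[T_i]\,\mathrm{KL}(\nu^0(i),\nu'(i))\ \ge\ \mathbb P_{\nu^0}(\mathcal E)\ln\frac1{\mathbb P_{\nu'}(\mathcal E)}-\ln2. \tag{4}$$

**Lemma 7.** *Let $m=1$, let arm 1 be optimal, and let $i\ne1$. After any perturbation of size $\varepsilon<\Delta(1,i)/2$, arm 1 keeps its feasibility status and precedes arm $i$.*

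*Proof.* The status is kept because $\varepsilon<|\tau_2-\mu_2(1)|/\sigma_2$. Suppose that $i$ precedes 1 after the perturbation. If arm 1 is feasible, the perturbed arm $i$ is feasible and has no larger objective than the perturbed arm 1. Hence $\mu_2(i)-\tau_2\le\varepsilon\sigma_2$ and $\mu_1(i)-\mu_1(1)\le2\varepsilon\sigma_1$. If arm 1 is infeasible, both arms stay infeasible, so $\mu_2(i)-\mu_2(1)\le2\varepsilon\sigma_2$. In both cases $\delta(1,i)\le2\varepsilon$, a contradiction. ∎

**Part (a).** Lemma 7 gives $s_i\ge\Delta(1,i)/2$ for $i\ge2$, and $s_1\ge\Delta(1,K)/2$. Thus $s_{(k)}\ge\Delta(1,\min\{k+1,K\})/2$, and $H\le4H_2$.

**Part (b).** Put $s=s_{(k)}$. Tables within distance $2s$ of $\mu$ realize $k+1$ distinct answers: the correct one, and $k$ wrong ones naming distinct arms. Let $\nu^0$ have means $\mu(l)+9s\sigma$ for all $l$. For each of these answers $(i,F)$, modify $\nu^0$ only in arm $i$. Move its mean to $\mu(i)-3s\sigma$ if $F$ is true, and to $\mu(i)+3s\sigma$ otherwise.

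We claim that every table within distance $s$ of the modified one has answer $(i,F)$. Let $\bar\mu$ be a table within $2s$ of $\mu$ with that answer. Every arm $l\ne i$ now lies coordinatewise above $\bar\mu(l)+6s\sigma$. If $F$ is true, arm $i$ lies below $\bar\mu(i)$, and monotonicity proves the claim. If $F$ is false, arm $i$ lies between $\bar\mu(i)$ and $\bar\mu(i)+6s\sigma$. All arms are then infeasible, and $i$ is still first.

The gaps $s'_l$ of a modified instance are therefore at least $s$. Also, $s'_l\ge s_l-9s$ for $l\ne J(\mu)$. For $x\ge s$, inequality (2) and $Hs^2=k\ge1$ give
$$\#\{l:s'_l\le x\}\le1+H(10x)^2\le101Hx^2.$$
So each modified instance has hardness at most $101H$.

Under $\nu^0$, at least $k$ of the answers are each returned with probability at most $1/2$. Each arm is named by at most two of them, so one such answer $(i,F)$ has $\mathbb E_{\nu^0}[T_i]\le2T/k$. Let $\nu'$ be its instance. Shifting a mean by $x\sigma$ costs divergence $x^2\mathbf 1^\top\Gamma^{-1}\mathbf 1\le2x^2$, and here $|x|\le12s$. Apply (4) to the event that $(i,F)$ is not returned:
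$$\tfrac12\ln\frac1{e_T(\nu')}-\ln2\le\frac{576s^2T}k=\frac{576T}H.\qquad∎$$

## Appendix B: Proof of Theorem 2

For scale vectors $\sigma^1,\dots,\sigma^N$, put $\rho(t,u)=\max_j\sigma^u_j/\sigma^t_j$. Call the vectors *separated* if $\sum_u1/\rho(t,u)\le2$ for every $t$.

**Lemma 8.** *Let $\sigma^1,\dots,\sigma^N$ be separated. In (B), (G) or (Q), suppose that for each $t$ an algorithm has loss at most $\psi_t<\infty$ on the positive multiples of $\sigma^t$. Then $(3000\psi_t)_t$ is affordable.*

*Proof.* Fix nonnegative integers $c_t$ with $\sum_tc_t\le K-1$. We first prove that
$$\sum_th(c_t)/\psi_t\le945. \tag{5}$$

*Step 1: The tables.* By translation, take all thresholds to be zero. Let $W=2K\max_{t,u}\rho(t,u)$ and $G=W\max_{t,j}\sigma^t_j$. The base table consists of:

- an arm $0$ at $(0,-G,\dots,-G)$;
- an arm $(u,l)$ at $l\sigma^u$, for each $u$ and $1\le l\le c_u$;
- filler arms at $(G,\dots,G)$, to bring the total to $K$.

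Its answer is $(0,\text{true})$ and its gaps are positive. The alternative table $\mu^{t,k}$ moves arm $(t,k)$ to $-k\sigma^t$, which makes that arm optimal.

*Step 2: Hardness of the alternatives.* Measure perturbations of $\mu^{t,k}$ in $\|\cdot\|_{\sigma^t}$. After a perturbation smaller than $k/2$, arm $(t,k)$ is still feasible and has the smallest objective. So every gap is at least $k/2$.

After a perturbation of size $\varepsilon<W$, arm $0$ is still feasible and the fillers are still infeasible. So arm $(t,k)$ and the fillers have gaps at least $W$. For another arm $(u,l)$ to become first, it must become feasible and precede arm $0$. This requires $l\sigma_j^u\le\varepsilon\sigma^t_j$ for $j\ge2$, and $l\sigma^u_1\le2\varepsilon\sigma^t_1$. Since $l\rho(t,u)/2<W$, the gap of $(u,l)$ is at least $\frac12\max\{k,l\rho(t,u)\}$.

For $\rho>0$,
$$\sum_{l\ge1}\frac1{\max\{k,l\rho\}^2}\le\int_0^\infty\frac{dx}{\max\{k,x\rho\}^2}=\frac2{k\rho}.$$
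By separation, the sum of the inverse squared gaps is at most
$$\frac4{k^2}+\frac K{W^2}+\sum_u\frac8{k\rho(t,u)}\le\frac{21}k .$$
Hence any instance $\nu^{t,k}$ with this table satisfies
$$H(\nu^{t,k},\lambda\sigma^t)\le21\lambda^2/k\quad\text{for all }\lambda>0. \tag{6}$$

*Step 3: The distributions.* We realize the tables by instances $\nu^0$ and $\nu^{t,k}$, and choose $\lambda$ so that $(\nu^{t,k},\lambda\sigma^t)$ is in the model.

In (B), all arms of $\nu^0$ are point masses. In $\nu^{t,k}$, arm $(t,k)$ instead equals $k\sigma^t$ or $-3k\sigma^t$ with equal probabilities. Hoeffding's inequality gives (1) with $\lambda=\sqrt8\,k$. The divergence from the base arm to the modified arm is $\ln2$.

In (Q), the base is the same. The modified arm equals $-k\sigma^t$ with probability $2\alpha$, and $k\sigma^t$ otherwise. Its empirical quantiles are exact unless fewer than $\alpha n$ samples take the lower value. By the Chernoff bound, this has probability at most $e^{-\alpha n/4}$, and the error is then $2k\sigma^t$. So (1) holds with $\lambda=4k/\sqrt\alpha$. The divergence is $-\ln(1-2\alpha)\le4\alpha\ln2$.

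In (G), fix any $\lambda>0$. Give $\nu^0$ the scale $\lambda\sigma^1$, and $\nu^{t,k}$ the scale $\lambda\sigma^t$. The change of covariance contributes to the divergence of each arm at most a constant $V$ that does not depend on $\lambda$. The change of mean adds at most $8k^2/\lambda^2$ for arm $(t,k)$.

Put $V=0$ in (B) and (Q). In all three models,
$$\mathrm{KL}(\nu^0(i),\nu^{t,k}(i))\le V+\mathbf 1\{i=(t,k)\}\,45k^2/\lambda^2 .$$

*Step 4: Change of measure.* The base instance is in the model with a scale proportional to $\sigma^1$. Since $\psi_1<\infty$, we have $e_T(\nu^0)\to0$. Choose a sequence of budgets along which $\mathbb E_{\nu^0}[T_i]/T\to w_i$ for every $i$, so that $\sum_iw_i\le1$. Applying (4) to the event that $(0,\text{true})$ is returned gives
$$E(\nu^{t,k})\le V+45k^2w_{t,k}/\lambda^2. \tag{7}$$
By (6) and the assumed loss, the left side is at least $k/(21\lambda^2\psi_t)$. Therefore
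$$\frac1{k\psi_t}\le945\,w_{t,k}+21V\lambda^2 .$$
Sum over $(t,k)$, and in (G) then let $\lambda\to0$. This proves (5).

*Step 5: The ladder lengths.* Put $\varphi_t=3000\psi_t$. By (5), every allowed choice of the $c_t$ satisfies $\sum_th(c_t)/\varphi_t<1/3$.

Suppose that $\sum_t\lfloor K/\varphi_t\rfloor\ge K-1$. Choose $c_t\le\lfloor K/\varphi_t\rfloor$ with sum exactly $K-1$. Then $h(c_t)/\varphi_t\ge c_t/K$ for every $t$. Summing gives $1/3>(K-1)/K$, which is false.

So $c_t=\lfloor K/\varphi_t\rfloor$ is allowed. Since $h(\lfloor x\rfloor)\ge(\ln2)\log_2^+x$, the sum in (3) for $(\varphi_t)$ is at most $1/(3\ln2)<1$. ∎

**Lemma 9.** *For $z\in\mathbb Z^m$, put*
$$\sigma(z)=b^{-(z_1+\dots+z_m)/d}\,(1,b^{z_1},\dots,b^{z_m}).$$
*Any finite set of these vectors with a common value of $\sum_jz_j$ modulo $d$ is separated.*

*Proof.* Fix $z$ in the set. For each $z'$ in the set, $\sigma_j(z')/\sigma_j(z)=b^{y_j}$ for a vector $y\in\mathbb Z^d$ with zero sum. Distinct $z'$ give distinct $y$. If $y\ne0$, then $r=\max_jy_j\ge1$, and the corresponding value of $\rho$ is $b^r$.

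The numbers $r-y_j$ are nonnegative integers with sum $rd$. So at most $\binom{rd+d-1}{d-1}\le4^{rd}$ vectors $y$ have maximum $r$. The sum of $1/\rho$ is therefore at most $1+\sum_{r\ge1}4^{rd}8^{-rd}\le2$. ∎

All positive multiples of $\sigma(z)$ lie in $Q_z$. Apply Lemmas 8 and 9 to the finite subsets of one residue class, omitting the cells with $\psi_z=\infty$. That class contributes at most 1 to the sum (3) for $(3000\psi_z)$. There are $d$ classes, and multiplying all weights by $d$ divides the sum by at least $d$. This proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

*Budget.* Inequality (3) implies $\psi_t\ge1$, so the quotas are at most $K$. It also implies that only finitely many candidates have a nonzero quota. For each $t$, at most $\log_2^+(K/\psi_t)$ phases $r\ge1$ have $q_{t,r}\ge1$, and in each of them $n_rq_{t,r}\le n_0K/\psi_t$. By (3), the total number of pulls is at most $2n_0K\le T$. In particular, at most $2K$ arm–phase pairs are sampled.

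*Reduction.* It suffices to prove the bound with $\psi_t$ in place of $\min\{D^2\psi_t,K\}$ when $\sigma^t=\sigma$. Indeed, if $\sigma\le\lambda\sigma^t\le D\sigma$, then $\lambda\sigma^t$ is valid and $H(\nu,\lambda\sigma^t)\le D^2H(\nu,\sigma)$. This gives the bound with $D^2\psi_t$. Adding the candidate $\sigma$ with weight $K$ changes neither (3) nor the algorithm, and gives the bound with $K$.

Assume then that $\sigma^t=\sigma$, and drop the index $t$. For $A\subseteq[K]$, let $C_A(\varepsilon)$ be the set of arms that are first in $A$ for some table within distance $\varepsilon$ of $\mu$. Write $C(\varepsilon)=C_{[K]}(\varepsilon)$. By (2),
$$|C(\varepsilon)|\le1+\lfloor H\varepsilon^2\rfloor. \tag{8}$$

**Lemma 10.** *If $C(\varepsilon)\subseteq A$, then $C_A(\varepsilon)=C(\varepsilon)$.*

*Proof.* Clearly $C(\varepsilon)\subseteq C_A(\varepsilon)$. Let $i\in C_A(\varepsilon)$. Shift all $K$ arms up by $\varepsilon\sigma$, and let $w$ be the first arm of the resulting table. Then $w\in C(\varepsilon)\subseteq A$, and we are done if $w=i$. Otherwise, move arm $i$ to $\mu(i)-\varepsilon\sigma$. By monotonicity it precedes every other arm of $A$, including $w$. So it precedes all arms, and $i\in C(\varepsilon)$. ∎

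*The good event.* Put
$$\varepsilon_r^2=\frac K{196\cdot2^r\psi H}.$$
Let $\mathcal G$ be the event that every estimate made in every phase $r$ has error at most $\varepsilon_r$ in $\|\cdot\|_\sigma$. Since $n_0\ge T/(4K)$, we have $n_r\varepsilon_r^2\ge T/(784\psi H)$. Each phase uses fresh samples, so (1) applies conditionally on the earlier phases. A union bound over the sampled pairs and the $d$ attributes gives
$$\mathbb P(\mathcal G^c)\le4dK\,e^{-T/(784\psi H)}.$$
We show that the answer is correct on $\mathcal G$. Let $r^*$ be the last phase $r\ge1$ with $q_r\ge1$, or $0$ if there is none.

*The shortlist.* We claim that
$$C(7\varepsilon_r)\subseteq A_r\qquad\text{for }0\le r\le r^*. \tag{9}$$
This is trivial for $r=0$. Assume it for some $r<r^*$. An arm of $C(7\varepsilon_{r+1})$ lies in $A_r$. By monotonicity, its score is at most $7\varepsilon_{r+1}+\varepsilon_r<6\varepsilon_r$. Conversely, every arm with score below $6\varepsilon_r$ lies in $C_{A_r}(7\varepsilon_r)$, which equals $C(7\varepsilon_r)$ by Lemma 10.

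Put $x=K/(2^{r+1}\psi)$, so that $x\ge1$. By (8), the number of arms with score below $6\varepsilon_r$ is at most $1+\lfloor x/2\rfloor\le\lfloor x\rfloor=q_{r+1}$. All of them are retained, which proves (9).

*The output.* Let $i$ be the returned arm. We show by induction that $i\in A_r$ and $i\in C(\varepsilon_r)$ for all $r\le r^*$. Certainly $i\in A_0$. Suppose that $i\in A_r$. The final estimates of the arms in $A_r$ come from phases $r$ or later, so their errors are at most $\varepsilon_r$. Arm $i$ is first under these estimates. Hence $i\in C_{A_r}(\varepsilon_r)=C(\varepsilon_r)$, by (9) and Lemma 10. If $r<r^*$, then $C(\varepsilon_r)\subseteq C(7\varepsilon_{r+1})\subseteq A_{r+1}$, and the induction continues.

Since $q_{r^*+1}=0$, we have $H\varepsilon_{r^*}^2<1$. By (2), every table within $\varepsilon_{r^*}$ of $\mu$ has the correct answer. Thus $i$ is the optimal arm. Replacing only $\mu(i)$ by its final estimate gives such a table, so the returned flag is also correct. ∎

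## Appendix D: Proofs of Theorem 4 and Corollary 5

**Lemma 11.** *A family of $N$ equal weights $\psi$ is affordable if $\psi\ge\Phi(N)$, and only if $\psi\ge\Phi(N)/3$.*

*Proof.* With $x=K/N$ and $y=\psi/N$, condition (3) is equivalent to $x\le y2^y$. This holds for $y\ge\log_2(1+x)$, because $(1+x)\ln(1+x)\ge x$. Conversely, it implies $1+x\le(1+y)2^y\le8^y$. ∎

**Lower bound in Theorem 4.** If $S_R$ contains $N$ separated vectors, Lemmas 8 and 11 give $P\ge\Phi(N)/9000$. Since $\Phi(x/2)\ge\Phi(x)/2$, it suffices to find such vectors with
$$N\ge\tfrac12\bigl(1+\tfrac L{70m}\bigr)^m .$$
If $L<24$, one vector suffices, because $e^{24/70}<2$.

Otherwise, put $m'=\min\{m,\lfloor L/24\rfloor\}$ and $d'=m'+1$. Apply Lemma 9 with $m'$ constraints and base $8^{d'}$ to the points $z\in\{0,\dots,\lfloor L/(3d')\rfloor\}^{m'}$. Extend each vector to dimension $d$ by repeating its first coordinate. This does not change $\rho$, and the extended vectors lie in $S_R$. The largest residue class has size
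$$N\ge\frac1{d'}\Bigl(\frac L{3d'}\Bigr)^{m'}\ge\Bigl(\frac L{12m'}\Bigr)^{m'},$$
where we used $d'\le2m'$ and $d'\le2^{m'}$.

If $m'=m$, then $L\ge24m$, and so $N\ge(1+L/(24m))^m$. If $m'<m$, then
$$N\ge2^{m'}\ge2^{L/48}\ge e^{L/70}\ge\bigl(1+\tfrac L{70m}\bigr)^m .$$

**Upper bound in Theorem 4.** If $L\le m$, use the single candidate $(1,R,\dots,R)$, and put $N=1$ and $D=2^L$. If $L>m$, use the $N=\lceil L/m\rceil^m$ candidates whose rates lie in $\{2^m,2^{2m},\dots,2^{\lceil L/m\rceil m}\}$, and put $D=2^m$.

In both cases, every $\sigma\in S_R$ has a candidate within a factor $D$. Moreover,
$$D^4N\le(1+32L/m)^m,$$
by $16^x\le1+15x$ on $[0,1]$ in the first case, and by $\lceil L/m\rceil\le2L/m$ in the second. Give each candidate the weight $\Phi(N)$. By Lemma 11 and Theorem 3, the loss is at most $784\min\{M\Phi(N),K\}$, where $M=D^2$.

It remains to check that $\min\{M\Phi(N),K\}\le2\Phi(M^2N)$. If $M^2N\ge K$, then $\Phi(M^2N)\ge K$. Otherwise, $y=\log_2(1+K/(M^2N))$ is at least 1, and
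$$\log_2(1+K/N)\le y+2\log_2M\le(1+2\log_2M)\,y\le2My .$$
Multiplying by $MN$ completes the proof. ∎

**Proof of Corollary 5.** For $m=1$, Theorem 4 says that $P(K,1,R)$ is of order $\Phi(1+L)$.

For the upper bound, use the candidates $(1,b^z)$, $z\ge1$, with weights $h(K)\Phi(z)$. By Lemma 11, the weight $\Phi(z)$ contributes at most $1/z$ to (3). It contributes nothing when $z\ge K$. So the weights $h(K)\Phi(z)$ are affordable. Every $\sigma\in S_R$ has a candidate within a factor $b$ with $z\le1+L$. Theorem 3 then gives $A=O(\log K)$.

For the lower bound, note that $A\ge1$, so we may assume that $K$ is large. For $z\ge1$ we have $Q_z\subseteq S_{b^z}$. By Theorems 2 and 4, the weights $A'\Phi(z)$, $z\ge1$, are affordable, where $A'\ge1$ is a universal multiple of $A$. We are done if $A'>\log_2K$. Otherwise, for $z\le\sqrt K$,
$$A'\Phi(z)\le A'z\log_2(1+K)\le K^{3/4}.$$
The corresponding term of (3) is therefore at least $1/(8A'z)$. Summing over $z\le\sqrt K$ gives $A'\ge(\ln K)/16$. ∎

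## Appendix E: Proof of Proposition 6

**Part (a).** Suppose that in each phase $k$, all estimates have error below $\Delta(1,K+1-k)/2$. In phase $k$, one of the $k$ arms with labels at least $K+1-k$ survives. By Lemma 7, arm 1 precedes it and so is not rejected. Lemma 7 also shows that the final flag is correct. By (1), the supposition fails with probability at most
$$\sum_k4Ke^{-n_k\Delta(1,K+1-k)^2/4}\le4K^2\exp\Bigl(-\frac{T-K}{4H_2\overline{\log}(K)}\Bigr).$$

**Part (b).** Put $\varepsilon=\sqrt K$ and $B=8\varepsilon$. Use the Gaussian instances from the proof of Lemma 8, with $\Gamma=I$, $\sigma^t=(B^t,B^{-t})$ and $c_t=1$ for $t=1,\dots,K-1$. Write $t$ for the arm $(t,1)$ and $\nu^t$ for $\nu^{t,1}$.

In units of $\sigma^t$, the instance $\nu^t$ has arm $t$ at $(-1,-1)$, and each arm $u\notin\{0,t\}$ at $(B^{u-t},B^{t-u})$. Arm $0$ has objective $0$ and constraint value at most $-2B$. The true scale is $\lambda\sigma^t$, so every $\Delta$ equals $1/\lambda$, and $H_1=(K-1)\lambda^2$.

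For an algorithm that is not told the scales, the argument for (7) gives $E(\nu^t)\le V+8w_t/\lambda^2$. Some $t$ has $w_t\le1/(K-1)$. Choosing $\lambda$ so small that $V\le1/H_1$ gives $E(\nu^t)\le9/H_1$.

Now run Constrained-SR on $\nu^t$ with the true scales, and continue to work in units of $\sigma^t$. Suppose that all errors are below $\varepsilon$ in phases $k\le K-2$, and below $1/2$ in phase $K-1$. By (1), this fails with probability at most
$$4K^2\exp\Bigl(-\frac{T-K}{8\lambda^2\overline{\log}(K)}\Bigr).$$

Consider a phase $k\le K-2$ in which arms $0$ and $t$ survive. There is at least one other survivor $u$. Every such $u$ has empirical objective above $7\varepsilon$ (if $u>t$) or empirical constraint value above $7\varepsilon$ (if $u<t$). Arm $0$ looks feasible, with slack above $8\varepsilon$. Hence every such $u$ comes after arm $0$, we have $\hat J\in\{0,t\}$, and $\hat\delta(\hat J,u)>6\varepsilon$.

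- If $\hat J=0$, then $\hat\Delta(0,t)<2\varepsilon<\hat\Delta(0,u)$. So arm $t$ is not rejected.
- If $\hat J=t$, its empirical slack is below $2\varepsilon$, so every such $u$ maximizes $\hat\Delta(t,\cdot)$. The tie-breaking rule then protects arm $0$.

Thus arms $0$ and $t$ reach the last phase, where errors below $1/2$ give the correct answer. This proves the stated exponent.

**Part (c).** Take $\tau_2=0$. Arm $0$ is a point mass at $(0,-R)$. Arm $1$ equals $(1,1)$ or $(-3,-3)$ with equal probabilities, and is optimal. The other $K-2$ arms are point masses at $(R/2,1/2)$.

The scale $\sigma=\sqrt8\,(1,1)$ is valid. In units of $(1,1)$, we have $s_0\ge1/2$ and $s_1\ge1$, and all other gaps are at least $R/4$. Hence
$$H(\nu,\sigma)\le8\Bigl(5+\frac{16K}{R^2}\Bigr)\le\frac{168K}{\min\{R^2,K\}}.$$

Run Constrained-SR with the scale vector $(1,1/R)$. With probability $2^{-n_1}$, arm 1 shows only the value $(1,1)$ in phase 1. Then $\hat J=0$ and $\hat\Delta(0,1)=R$, while every other empirical gap is $R/2$. So arm 1 is rejected. Therefore $E(\nu)\le(\ln2)/(K\overline{\log}(K))$, and the claim follows from $168\ln2<117$. ∎
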